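# The Value of A Priori Route Planning in Randomly Generated Stochastic, Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

*How much time can be saved by choosing a path in advance when travel times are both random and time-varying? This paper answers the question, up to constant factors, when the travel time distribution of each arc at each departure time is drawn independently from a common law. Travel times are bounded integers with overall mean $\mu$, the means of the distributions vary, and the probability of an above-average travel time has a finite negative moment. Savings are measured from $\mu L$, where $L$ is the distance in arcs from origin to destination. In any network of bounded degree, with high probability, the a priori least expected time path saves only $O(L/\log L)$, and a driver who may draw up $m\le L$ successive plans saves only $O(L/\log(2L/m))$. Between opposite corners of a large square grid, a one-pass procedure attains these orders in expectation. On such grids, the time-adaptive lower bound of Miller-Hooks and Mahmassani falls short of the least expected time by a constant fraction. On random regular networks with the same degree and the same distributions, its relative error tends to zero.*

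---

A driver who knows the travel time distributions on every street should do better than one who simply follows a path with the fewest arcs. A city grid offers exponentially many such paths, so the best of them might be expected to save a fixed percentage of the trip. With independently generated arc data, this is the case if travel times are time-varying but deterministic. It is also the case if they are stochastic but time-invariant. In a stochastic, time-varying (STV) network, however, the driver does not know in advance when a distant arc will be reached, and hence which of its distributions will apply.

HALL (1986) observed that a time-adaptive policy can therefore outperform every fixed path. MILLER-HOOKS and MAHMASSANI (2000) gave an exact algorithm for the a priori least expected time (LET) path. They also gave the efficient expected lower bound (ELB) algorithm, which computes the time-adaptive optimum. PRETOLANI (2000) modeled time-adaptive policies by hypergraphs, and NIELSEN, ANDERSEN, and PRETOLANI (2014) used the time-adaptive problem as a relaxation for finding and ranking a priori paths.

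Miller-Hooks and Mahmassani tested their algorithms on random networks, generating a new probability mass function (PMF) for every arc and departure time. The average degree was set to four to resemble a street network. On 500-node networks, the ELB and the LET differed on average by 0.10% to 0.31%, a closeness that the authors associated with sparsity. These experiments raise two questions. How much does optimizing an a priori path achieve under such PMFs? And would the ELB remain close on an actual street grid?

The closest mathematical results concern a single path. Along one path, the clock performs a random walk in a space–time random environment, and the expected time labels follow the random average process of FERRARI and FONTES (1998). The expected time of a path with $L$ arcs typically deviates from its mean by order $L^{1/4}$ (BALÁZS, RASSOUL-AGHA, and SEPPÄLÄINEN, 2006). YILMAZ (2009) and RASSOUL-AGHA, SEPPÄLÄINEN, and YILMAZ (2017) study large deviations of the walk in a typical environment and on average over environments. Choosing the best of exponentially many paths calls instead for a bound on the probability of environments in which the *whole* arrival distribution is early. For a related model of heat flow, MEERSON and SASOROV (2013) and ZARFATY and MEERSON (2016) used macroscopic fluctuation theory, a nonrigorous method, to predict that a large current $j$ has log-probability proportional to $-j\log j$. Proposition 3 below proves a bound of this form for travel times. To our knowledge, the order of the saving from optimizing over paths has not been determined before.

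Under the assumptions of Section 1.1, this paper makes three contributions.

1. In every bounded-degree network, with high probability, $m$ plans save $O(L/\log(2L/m))$. Paths with cycles are allowed. In particular, the LET path saves a vanishing fraction of the trip.
2. Between opposite corners of a large grid, this order is attained in expectation for every $1\le m\le L$. Thus $L^{0.99}$ plans save only a constant factor more than one plan. A fixed share of the fully adaptive saving requires a number of plans proportional to $L$.
3. The ELB is asymptotically exact on random regular networks but not on grids. Its tightness is therefore not determined by the degree.

Section 1 bounds the saving, and Section 2 gives a procedure that attains the bound. Section 3 treats the tightness of the ELB, including a weaker result for PMFs with random support. Section 4 concludes.

## 1. LOWER BOUND ON THE LEAST EXPECTED TIME

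THIS SECTION DEFINES the model and then bounds the saving on one arc, on one path, and on all paths at once.

### 1.1 Problem Definition and Mathematical Formulation

Let $G$ be a finite directed graph with out-degrees at most $\Delta$. Let $L\ge2$ be the least number of arcs on a path from the origin $o$ to the destination $N$. A path may repeat nodes and arcs. The trip begins at time 0, and waiting is not allowed.

A driver who enters arc $e$ at integer time $t$ needs time $\tau_e(t)\in\{1,\dots,K\}$, with PMF $\rho_{e,t}$. Given the PMFs, all the $\tau_e(t)$ are independent. The PMFs are themselves independent copies of a random PMF $\rho$, and the driver knows all of them before departure. The peak period is taken to be unbounded, although only departure times up to $KL$ affect the estimates.

The symbols $\mathbb P$ and $\mathbb E$ refer to the generation of the instance. The symbols $\Pr$ and $\mathrm E$ refer to travel times in a given instance. Write

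$$\bar\rho=\sum_z z\rho(z),\qquad \mu=\mathbb E\bar\rho,\qquad q=\sum_{z>\mu}\rho(z).$$

Two assumptions are used.

**(A1)** The mean $\bar\rho$ is not almost surely constant.

**(A2)** $\mathbb E\,q^{-\alpha}<\infty$ for some $\alpha>0$.

Without (A1), nothing can be saved. Assumption (A2) says that a PMF seldom comes close to excluding an above-average travel time. Both hold, for example, when $K\ge2$ and the values $1,\dots,K$ receive independent uniform weights that are then normalized. Positive constants $c,C,L_0$ depend only on $\Delta$ and the law of $\rho$, unless stated otherwise, and may change from line to line.

A *plan* is a path from the current node to $N$. A driver with $m$ plans selects one at the origin and may replace it up to $m-1$ times. Replacements may be made at any nodes, in the light of all travel times experienced so far. Let $\mathrm{LET}_m$ be the infimum of the expected trip time over such policies. Then $\mathrm{LET}_1=\mathrm{LET}$ is the a priori optimum.

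Let ELB be the optimum with unlimited plans. By Proposition 7 of Miller-Hooks and Mahmassani (2000), this is the value returned by their ELB algorithm. Clearly $\mathrm{ELB}\le\mathrm{LET}_m\le\mathrm{LET}$. A path with $L$ arcs from $o$ to $N$, chosen without regard to the PMFs, takes time $\mu L$ on average.

### 1.2 Solution Approach

To make an arrival distribution earlier, a sequence of arcs must move its thin late tail as well as its bulk. We measure progress by a logarithmic potential, which gives equal weight to each order of magnitude of that tail. The idea is akin to MOSER's (1964) use of the logarithm of a positive solution of a parabolic equation.

For $d\ge0$ and $0\le\theta\le1$, let

$$\psi_d(\theta)=-\log(1-\theta+\theta e^{-d}).$$

This function is convex and increases from $\psi_d(0)=0$ to $\psi_d(1)=d$. For a PMF $\rho$ with distribution function $\theta(\cdot)$, let

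$$\xi(d,\rho)=\sum_{z=1}^{K-1}\psi_d(\theta(z))-(K-\mu)d .$$

**PROPOSITION 1.** *Under (A2), there is $\beta>0$ such that $\mathbb E\exp(\beta w\,\xi(d,\rho))\le1$ for all $d\ge0$ and $0\le w\le1$.*

*Proof.* By Jensen's inequality, it suffices to take $w=1$. Since $q>0$ almost surely, $\mu<K$. Put $b=\lfloor\mu\rfloor+1-\mu>0$ and $A=\mathbb E q^{-\alpha}$.

Every term of the sum in $\xi$ is at most $d$. The terms with $z\le\mu$ are also at most $\log(1/q)$. Hence

$$\xi\le K\min\{d,\log(1/q)\}-bd. \tag{1}$$

If $\beta K\le\alpha$, then $\mathbb Ee^{\beta\xi}\le A^{\beta K/\alpha}e^{-\beta bd}$. This is at most 1 for $d\ge d_0:=K\log A/(\alpha b)$.

For $d\le d_0$, we have $\psi_d''\ge(1-e^{-d})^2\ge d^2e^{-2d_0}$, so

$$\psi_d(\theta)\le d\theta-\tfrac12d^2e^{-2d_0}\theta(1-\theta).$$

Now $\sum_{z=1}^{K-1}\theta(z)=K-\bar\rho$ and $\theta(\lfloor\mu\rfloor)=1-q$. Therefore $\mathbb E\xi\le-c_0d^2$, where $c_0=\frac12e^{-2d_0}\,\mathbb E[q(1-q)]$. This constant is positive, because $q>0$ almost surely, while $q=1$ almost surely would give $\mathbb E\bar\rho>\mu$.

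Finally, $|\xi|\le Kd$. If also $\beta Kd_0\le1$ and $\beta K^2\le c_0$, then

$$\mathbb Ee^{\beta\xi}\le1-\beta c_0d^2+\beta^2K^2d^2\le1.\qquad\square$$

To define the potential, fix $0<\varepsilon<1$ and let

$$f(u)=\log\frac{1+\varepsilon}{1+\varepsilon-\min\{u,1\}},\qquad u\ge0 .$$

This function is nondecreasing, is convex on $[0,1]$, and satisfies $f(0)=0$ and $f\le\log(2/\varepsilon)$.

A *tent* of integer half-width $W\ge 1$ is a function $w(y)=\max\{0,1-|y-y^*|/W\}$ with integer center $y^*$. It satisfies $\sum_{t\in\mathbb Z}w(x-t)=W$ for every real $x$. If $F$ is a positive multiple of a distribution function on the nonnegative integers, set

$$\Psi(F,x)=\sum_{t\in\mathbb Z}w(x-t)f(F(t)).$$

Consider an arc whose PMF at time $s$ is $\rho_s$, with distribution function $\theta_s$. Crossing it transforms $F$ into

$$F^+(t)=\sum_s\bigl(F(s)-F(s-1)\bigr)\theta_s(t-s).$$

**PROPOSITION 2.** *Let $d_s=f(F(s))-f(F(s-1))$. If $F(t)\le1$ whenever $w(x-t)>0$, then*

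$$\Psi(F^+,x)-\Psi(F,x-\mu)\le\sum_sw(x-s)\,\xi(d_s,\rho_s)+\frac{2K^2}{W}\log\frac2\varepsilon .$$

*Proof.* Fix $t$ with $w(x-t)>0$, and add the terms of $F^+(t)$ in increasing order of $s\le t$. The partial sum before term $s$ is at most $F(s-1)$. By convexity on $[0,1]$, adding term $s$ raises $f$ by at most

$$f\bigl(F(s-1)+(F(s)-F(s-1))\theta_s(t-s)\bigr)-f(F(s-1))=\psi_{d_s}(\theta_s(t-s)).$$

Thus $f(F^+(t))\le\sum_{s\le t}\psi_{d_s}(\theta_s(t-s))$. Also, $f(F(t))=\sum_{s\le t}d_s$ for every $t$.

Put $V(y)=\sum_{z\ge0}w(y-z)$. Since $\theta_s(0)=0$ and $\theta_s(z)=1$ for $z\ge K$, the left side of the claim is at most the sum over $s$ of

$$\sum_{z=1}^{K-1}w(y-z)\psi_{d_s}(\theta_s(z))-d_s\bigl[V(y-\mu)-V(y-K)\bigr],\qquad y=x-s. \tag{2}$$

Here $w(y-z)\le w(y)+K/W$. For noninteger $u$, telescoping gives $V'(u)=w(\lceil u\rceil)$. Consequently,

$$V(y-\mu)-V(y-K)\ge(K-\mu)w(y)-K^2/W.$$

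So (2) is at most $w(y)\xi(d_s,\rho_s)+2K^2d_s/W$. The claim follows from $\sum_sd_s\le\log(2/\varepsilon)$. $\square$

### 1.3 A Single Path

In this subsection, $T$ is the time needed to drive a given path from a given departure time. All times are measured from that departure.

**PROPOSITION 3.** *Under (A2), there are $c,R_0>0$ with the following property. Select $\ell$ distinct arcs of the path, and fix the PMFs of all other arcs arbitrarily. If $h\ge1$ and $R:=J/(h\sqrt\ell)\ge R_0$, then*

$$\mathbb P\Bigl(\Pr[T\le\mu\ell-J]\ge e^{-h}\Bigr)\le R^{-cJ}.$$

*Proof.* We may assume $J\le K\ell$, since otherwise the event is empty. Then $R\le K\sqrt\ell$, so $\ell$ is large when $R_0$ is large.

Number the selected arcs $e_1,\dots,e_\ell$ in order of first use. Let $T_k^-$ and $T_k$ be the times at which the first traversal of $e_k$ begins and ends, and let $T_0=0$. Then $T_{k-1}\le T_k^-$ and $T_\ell\le T$. The distribution of $T_k^-$ is determined by the PMFs of $e_1,\dots,e_{k-1}$. Set

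$$W=\lceil4K\sqrt\ell\,\rceil,\qquad n=\lfloor J/(4W)\rfloor,\qquad y_j=4Wj,\qquad\varepsilon=R^{-1/2}.$$

If $R_0\ge(80K)^2$, then $n\ge J/(8W)\ge hR/(40K)$, and hence $2h/n\le\varepsilon\le1/81$.

*Reduction to finitely many cases.* Define the nonincreasing function

$$g(y)=\max_{0\le k\le\ell}\Pr[T_k\le\mu k-y].$$

On the event in question, $g(y_n)\ge e^{-h}$. The $n$ numbers $\log(g(y_j)/g(y_{j+1}))$, $0\le j<n$, are then nonnegative and sum to at most $h$. They are therefore at most $\varepsilon$ for all $j$ in some set $S$ with $|S|\ge n/2$.

For $j\in S$, round $g(y_j)$ up to the nearest number of the form $a_j=e^{-i\varepsilon}$ with $i$ an integer. Then $0\le i\le n$. Let $k_j\ge1$ attain the maximum in $g(y_{j+1})$. For every $j\in S$,

$$\Pr[T_k\le\mu k-y_j]\le a_j\quad\text{for all }k, \tag{3}$$

$$\Pr[T_{k_j}\le\mu k_j-y_{j+1}]\ge(1-2\varepsilon)a_j. \tag{4}$$

There are at most $(1+\ell(n+1))^n\le(3\ell^2)^n$ possible lists $(S,(a_j,k_j)_{j\in S})$. Fix one list in advance. We bound the probability that it satisfies (3) and (4).

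*An exponential moment.* Let $w_j$ be the tent of half-width $W$ centered at $y_j+2W$. Let $d_{jks}$ be the increment at $s$ of the function $s\mapsto f(\Pr[T_k^-\le s]/a_j)$. Put

$$X=\sum_{j\in S}\sum_{k=1}^{k_j}\sum_sw_j(\mu k-s)\,\xi(d_{jks},\rho_{e_k,s}).$$

The tents have disjoint supports, so each pair $(k,s)$ contributes at most one nonzero term. Given the PMFs of $e_1,\dots,e_{k-1}$, the numbers $d_{jks}$ are fixed and the PMFs $\rho_{e_k,s}$ are independent. Applying Proposition 1 conditionally for $k=\ell,\dots,1$ gives $\mathbb Ee^{\beta X}\le1$.

*Growth of the potential.* Suppose that (3) and (4) hold, and write

$$\Psi_{jk}=\sum_tw_j(\mu k-t)\,f(\Pr[T_k\le t]/a_j).$$

If $w_j(\mu k-t)>0$, then

$$\mu k-y_{j+1}<t<\mu k-y_j-W\le\mu(k-1)-y_j. \tag{5}$$

It follows that $\Psi_{j0}=0$. By (4), it also follows that $\Psi_{jk_j}\ge W\log(1/(3\varepsilon))$.

Take $F(t)=\Pr[T_k^-\le t]/a_j$, which is at most $\Pr[T_{k-1}\le t]/a_j$. By (3) and (5), Proposition 2 applies with $w=w_j$ and $x=\mu k$. Moreover, $\Psi(F^+,\mu k)=\Psi_{jk}$ and $\Psi(F,\mu(k-1))\le\Psi_{j,k-1}$. Summing over $k\le k_j$ and $j\in S$, and using $2K^2\ell/W\le W/8$, gives

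$$X\ge|S|\,W\Bigl(\log\frac1{3\varepsilon}-\frac18\log\frac2\varepsilon\Bigr)\ge\frac{|S|W}{2}\log\frac1\varepsilon\ge\frac{nW}8\log R .$$

By Markov's inequality, this has probability at most $R^{-\beta nW/8}$. Since $W\ge\sqrt\ell$, for large $R_0$ the sum over all lists is at most

$$(3\ell^2)^nR^{-\beta nW/8}\le R^{-\beta nW/16}\le R^{-\beta J/128}.\qquad\square$$

Proposition 3 is informative only for $h=O(\sqrt\ell)$. Smaller probabilities are reached by cutting the path into pieces.

**PROPOSITION 4.** *Under (A2), for every $B>0$ there is $C_B$ with the following property. If the path has at least $L$ distinct arcs and $n\in\{1,\dots,L\}$, then with $\mathbb P$-probability at least $1-e^{-BL}$,*

$$\Pr\Bigl[T\le\mu L-\frac{C_BL}{\log(2L/n)}\Bigr]\le e^{-n}.$$

*Proof.* Let $\ell=\lfloor L/n\rfloor$. For bounded $\ell$, the claim is trivial when $C_B$ is large. Assume therefore that $\ell$ is large.

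Cut the path just after the first traversals of its $\ell$th, $2\ell$th, $\dots$, $n\ell$th distinct arcs, and discard the remainder. Each of the $n$ pieces contains exactly $\ell$ distinct arcs not used in earlier pieces. Let $D_{it}$ be $\mu\ell$ minus the duration of piece $i$ when it is entered at time $t$. Let $J_{it}$ be the largest $J$ such that $\Pr[D_{it}\ge J]\ge\exp(-\ell^{1/4})$. Then

$$\Pr[D_{it}>J_{it}]\le\exp(-\ell^{1/4}). \tag{6}$$

Condition on the PMFs of the arcs in earlier pieces, and apply Proposition 3 with $h=\ell^{1/4}$. For $J\ge\ell^{7/8}$, the conditional probability that $J_{it}\ge J$ is at most $e^{-2\eta J}$, where $\eta=(c/16)\log\ell$. Hence, for $Y_{it}=\max\{0,J_{it}-\ell^{7/8}\}$, the conditional expectation of $e^{\eta Y_{it}}$ is at most 2.

For each fixed sequence $0=t_1<\dots<t_n<KL$, it follows that $\mathbb E\exp(\eta\sum_iY_{it_i})\le2^n$. The number of such sequences is at most

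$$\binom{KL}{n}\le\min\{2^{KL},(2eK\ell)^n\}.$$

So with probability at least $1-e^{-BL}$, all of them satisfy

$$\sum_iY_{it_i}\le(B+K+1)L/\eta. \tag{7}$$

Fix PMFs for which this holds. Call piece $i$ *lucky* if $D_{it_i}>J_{it_i}$ at its actual entry time $t_i$. By (6) and the Markov property, the probability of a specified sequence of entry times with $u$ specified lucky pieces is at most $\exp(-u\ell^{1/4})$. The probability that $T\le KL$ and at least $n\ell^{-1/8}$ pieces are lucky is therefore at most

$$(4eK\ell)^n\exp(-n\ell^{1/8})\le e^{-n}.$$

Outside this event, either $T>KL$, or (7) and the bound $D_{it}\le K\ell$ give

$$\mu L-T\le\mu(L-n\ell)+\sum_iD_{it_i}\le Kn+(K+1)n\ell^{7/8}+(B+K+1)L/\eta .$$

The right side is $O(L/\log\ell)$, and $\log\ell\ge\frac12\log(2L/n)$. $\square$

### 1.4 All Paths

Because $B$ is arbitrary, Proposition 4 can be applied to exponentially many paths at once. The resulting bound holds even for a driver who sees every realized travel time before choosing from a limited menu of paths. Let $T_\pi$ be the time needed to drive path $\pi$ from time 0.

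**PROPOSITION 5.** *Under (A2), with $\mathbb P$-probability at least $1-e^{-L}$, every set $\mathcal M$ of $M\ge1$ paths from $o$ to $N$ satisfies*

$$\mathrm E\min\Bigl\{\mu L,\ \min_{\pi\in\mathcal M}T_\pi\Bigr\}\ge\mu L-\frac{CL}{\log\bigl(2+L/\log(2M)\bigr)} .$$

*Proof.* Paths with more than $KL$ arcs do not affect the left side. There are at most $(2\Delta)^{KL}$ other paths, and each contains at least $L$ distinct arcs. Choose $B$ so that $L(2\Delta)^{KL}e^{-BL}\le e^{-L}$ for all $L$. With the stated probability, Proposition 4 then holds for all these paths and all $n$.

Put $x=L/\log(2M)$ and $n=\lceil\log(ML)\rceil$. If $n>L$, then $x\le2$ and the claim is trivial for large $C$. Otherwise, a union bound over $\mathcal M$ shows that the left side is at least

$$\mu L-\frac{C_BL}{\log(2L/n)}-\mu LMe^{-n}\ \ge\ \mu L-\frac{C_BL}{\log(2L/n)}-K. \tag{8}$$

Now $2L/n\ge2$, $2L/n\ge\min\{x,L/(1+\log L)\}$, and $x\le2L$. Hence $\log(2L/n)\ge c\log(2+x)$. The term $K$ is absorbed by increasing $C$. $\square$

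**PROPOSITION 6.** *Under (A2), with $\mathbb P$-probability at least $1-e^{-L}$,*

$$\mathrm{LET}_m\ge\mu L-\frac{CL}{\log(2L/m)}\qquad\text{for all }1\le m\le L.$$

*Proof.* Given the PMFs, future travel times are independent of past ones. The best remaining expected time when a new plan is drawn therefore depends only on the node, the clock, and the number of plans left. By induction on that number, $\mathrm{LET}_m$ is approached arbitrarily closely by policies in which each new plan is a function of these three quantities. We may also assume that at least one arc is driven under each plan.

Consider such a policy and a trip lasting at most $KL$. The path driven is determined by the clock readings, and the numbers of arcs already driven, at the revisions. These data form two subsets of $\{1,\dots,KL\}$, each with fewer than $m$ elements. All such trips therefore use paths from a set of size $M\le(eKL/m)^{2m}$. Longer trips last more than $\mu L$.

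Apply Proposition 5 to this set. With $u=L/m$, we have $L/\log(2M)\ge u/(3\log(eKu))$. Hence $\log(2+L/\log(2M))\ge c\log(2u)$. $\square$

## 2. PATHS THAT ATTAIN THE BOUND

ONE BINARY CHOICE every two arcs is enough to attain the order in Proposition 6. A *chain of $n$ diamonds* consists of nodes $o=v_0,v_1,\dots,v_n=N$ and two two-arc paths from each $v_i$ to $v_{i+1}$, with all $4n$ arcs distinct. The city blocks along the diagonal of a square grid form such a chain. In this section, $L=2n$.

The *schedule-tracking* (ST) algorithm sets a schedule slightly faster than average and penalizes lateness exponentially. Greedy control of an exponential potential goes back at least to SPENCER (1977). BANSAL and SPENCER (2020) similarly use the fluctuation of random inputs to offset the second-order growth of a potential.

Let $\rho'$ be an independent copy of $\rho$, and set

$$\kappa=\tfrac14\mathbb E|\bar\rho-\bar\rho'|,\qquad\gamma=\frac{\kappa^2}{400K^4\log L},\qquad H=\Bigl\lceil\frac{3\log L}\gamma\Bigr\rceil,\qquad\sigma_i=(2\mu-\gamma)i .$$

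Under (A1), $\kappa>0$. The number $\sigma_i$ is the scheduled time at $v_i$. The algorithm maintains one label $p_i(\cdot)$, which is the arrival PMF at $v_i$ with very late trips removed.

**Step 0. Initialization.** Let $p_0$ be the unit mass at time 0, and set $i=0$.

**Step 1. Choose a Side.** Put $a_t=p_i(t)e^{\gamma(t-\sigma_i)}$. Select the side of the next diamond whose first arc $e$ has the smaller value of $\sum_ta_t\bar\rho_{e,t}$.

**Step 2. Update the Label.** Propagate $p_i$ through the two selected arcs to obtain $\tilde p_{i+1}$. Delete the mass at times later than $\sigma_{i+1}+H$, and call the result $p_{i+1}$.

**Step 3. Advance or Stop.** Increase $i$ by one. If $i<n$, return to Step 1. Otherwise, output the selected path.

**PROPOSITION 7.** *Under (A1), for $L\ge L_0$, the time $T$ of the ST path satisfies*

$$\mathbb E\,\mathrm ET\le\mu L-cL/\log L.$$

*For fixed $K$, the algorithm uses $O(L^2)$ arithmetic operations.*

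*Proof.* There are $n$ iterations and each label has $O(L)$ entries, which gives the operation count.

Let $\Phi_i=\sum_tp_i(t)e^{\gamma(t-\sigma_i)}$, and define $\tilde\Phi_i\ge\Phi_i$ in the same way from $\tilde p_i$. Let $\mathbb E_i$ denote expectation given the PMFs of the first $i$ diamonds. For the two arcs $e,e'$ of the chain that leave $v_i$, put

$$Q=\sum_ta_t(\bar\rho_{e,t}-\mu),\qquad Q'=\sum_ta_t(\bar\rho_{e',t}-\mu).$$

Crossing the diamond changes the lateness $t-\sigma_i$ by an amount $x$ with $|x|\le2K$. Since $2K\gamma\le1$, we have $e^{\gamma x}\le1+\gamma x+4K^2\gamma^2$. The second arc plays no part in the choice, so it contributes $\mu$ on average. Therefore

$$\mathbb E_i\tilde\Phi_{i+1}\le(1+5K^2\gamma^2)\Phi_i+\gamma\,\mathbb E_i\min\{Q,Q'\}. \tag{9}$$

Write $Q-Q'=\sum_ta_t\zeta_t$, where the $\zeta_t$ are independent and symmetric with $\mathbb E|\zeta_t|=4\kappa$. Khintchine's inequality states that a sum $\sum_t\pm x_t$ with independent fair signs has mean absolute value at least $\frac12\|x\|_2$. Apply it conditionally on the $|\zeta_t|$, and then use convexity of the norm. This gives $\mathbb E_i|Q-Q'|\ge2\kappa\|a\|_2$, and so

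$$\mathbb E_i\min\{Q,Q'\}=-\tfrac12\mathbb E_i|Q-Q'|\le-\kappa\|a\|_2 .$$

Suppose that $\Phi_i\ge2$. The times $t\le\sigma_i$ contribute at most 1 to $\Phi_i$, so the $H$ integer times in $(\sigma_i,\sigma_i+H]$ contribute at least $\Phi_i/2$. Hence $\|a\|_2\ge\Phi_i/(2\sqrt H)$. Since

$$\gamma^2H\le4\gamma\log L=\kappa^2/(100K^4),$$

the right side of (9) is at most $\Phi_i$. If instead $\Phi_i<2$, it is at most $\Phi_i+10K^2\gamma^2\le\Phi_i+1$. Thus $\mathbb E\tilde\Phi_i\le1+i\le L$ for all $i\le n$.

The mass deleted from $\tilde p_i$ is at most $e^{-\gamma H}\tilde\Phi_i\le L^{-3}\tilde\Phi_i$. The expected total deleted mass is therefore at most $1/L$. Every undeleted trip ends by time $\sigma_n+H$, and every trip ends by time $KL$. Consequently,

$$\mathbb E\,\mathrm ET\le\mu L-\gamma L/2+H+K .$$

Because $H=O(\log^2L)$, the claim follows. $\square$

**PROPOSITION 8.** *Assume (A1), and suppose that a chain of $n=L/2$ diamonds joins $o$ to $N$. For $L\ge L_0$ and $1\le m\le L$,*

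$$\mathbb E\,\mathrm{LET}_m\le\mu L-\frac{cL}{\log(2L/m)} .$$

*Proof.* Let $n_0$ be such that Proposition 7 applies to chains of at least $n_0$ diamonds, and assume $n\ge n_0$. Put $k=\max\{\lceil n/m\rceil,n_0\}$. Form $\lfloor n/k\rfloor\le m$ consecutive legs of $k$ diamonds each. They cover at least half of the chain.

At the start of each leg, run the ST algorithm on that leg from the current clock time, and extend its output to $N$ along fixed sides of the remaining diamonds. The entry time is independent of the PMFs of the leg. Each leg therefore saves at least $2ck/\log(2k)$ on average. Any arcs after the last leg cost $\mu$ each on average.

The total saving is at least $cn/\log(2k)$, and $\log(2k)\le C\log(2L/m)$. $\square$

## 3. TIGHTNESS OF THE ELB

THE QUALITY OF the bound is measured here, as in Miller-Hooks and Mahmassani (2000), by the relative difference $(\mathrm{LET}-\mathrm{ELB})/\mathrm{ELB}$.

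### 3.1 Square Grids

Consider the grid $\{0,\dots,n\}^2$ with two-way streets, $o=(0,0)$, $N=(n,n)$, and $L=2n$. Let $\mu_*=\mathbb E\min\{\bar\rho,\bar\rho'\}$. Under (A1), $\mu_*<\mu$.

**PROPOSITION 9.** *Assume (A1) and (A2). On the grid, for $L\ge L_0$ and $1\le m\le L$,*

$$\frac{cL}{\log(2L/m)}\le\mu L-\mathbb E\,\mathrm{LET}_m\le\frac{CL}{\log(2L/m)} .$$

*Moreover, with probability tending to 1 as $L\to\infty$, the relative difference is at least $\mu/\mu_*-1-o(1)$.*

*Proof.* The first claim follows from Propositions 6 and 8. The exceptional event in Proposition 6 contributes at most $\mu Le^{-L}$ to the expected saving.

For the second claim, consider a driver who moves only north or east. When both moves are available, the driver takes the arc with the smaller mean at the current time, breaking ties by a coin toss. Consider the joint law of PMFs and travel times. Each free move inspects new PMFs, so given the past its direction is a fair coin toss and its mean duration is $\mu_*$. Forced moves along the far boundary have mean duration $\mu$.

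The number of forced moves is the absolute difference of the two coordinates when that boundary is first reached. By optional stopping, its second moment is at most $L$. The durations minus their conditional means are bounded martingale differences. Hence $\mathbb E\,\mathrm E|T-\mu_*L|=O(\sqrt L)$, and with probability tending to 1,

$$\mathrm{ELB}\le\mu_*L+L^{2/3}. \tag{10}$$

Proposition 6 gives $\mathrm{LET}\ge\mu L-o(L)$ with probability tending to 1, which completes the proof. $\square$

For example, suppose that each travel time is 1 or 2, and that the probability of 2 is uniform on $[0,1]$. Then $\mu=3/2$ and $\mu_*=4/3$. The relative difference on large grids is at least $12.5\%-o(1)$.

### 3.2 Random Regular Networks

Fix $\Delta\ge2$, and let $\varphi_1,\dots,\varphi_\Delta$ be independent uniform permutations of $v$ nodes. Draw an arc from each node $u$ to each $\varphi_i(u)$, keeping loops and parallel arcs. Every in-degree and out-degree is then $\Delta$. Let $o\ne N$ be fixed nodes, generate the PMFs independently of the network, and put

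$$\lambda=\log_\Delta v,\qquad r=\lfloor\lambda-\lambda^{2/3}\rfloor .$$

The Appendix shows that, with probability tending to 1 as $v\to\infty$:

**(a)** $r<L\le\lambda+\lambda^{2/3}+3$;

**(b)** no path with at most $r$ arcs that ends at $N$ repeats a node;

**(c)** from each node, at most $2^{\sqrt\lambda}$ paths with exactly $r$ arcs lead to $N$.

**PROPOSITION 10.** *Under (A2), with probability tending to 1 as $v\to\infty$,*

$$\mu\lambda-\frac{C\lambda}{\log\lambda}\le\mathrm{ELB}\le\mathrm{LET}\le\mu\lambda+C\lambda^{2/3}.$$

*In particular, the relative difference is $O(1/\log\log v)$.*

*Proof.* Fix a network satisfying (a)–(c), and fix a path from $o$ to $N$ with $L$ arcs. Under the joint law, its travel times are independent with mean $\mu$. Thus $\mathbb E|\mathrm ET-\mu L|\le K\sqrt L$. Markov's inequality and (a) give the upper bound.

There are $\Delta^r$ paths with $r$ arcs that end at $N$, and by (b) each has $r$ distinct arcs. Apply Proposition 4 to all of them at all departure times $0\le t\le Kr$. Use $r$ in place of $L$, $n=\lceil\lambda^{2/3}\rceil$, and $B=1+\log\Delta$. Put $J=C_Br/\log(2r/n)=O(\lambda/\log\lambda)$. With $\mathbb P$-probability tending to 1, each of these paths, at each of these departure times, has probability at most $e^{-n}$ of lasting at most $\mu r-J$.

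Fix such PMFs and any time-adaptive policy, with trip time $T$. By (a), every trip has more than $r$ arcs. If $T\le\mu r-J$, then the last $r$ arcs begin at some node $u$ at some time $t\le Kr$, and they last at most $\mu r-J$.

For fixed $t$, the events that the driver is at $u$ at time $t$ are disjoint for different $u$. They are also independent of all travel times with departure at $t$ or later. By (c), for large $v$,

$$\Pr[T\le\mu r-J]\le(Kr+1)\,2^{\sqrt\lambda}e^{-n}\le1/\lambda .$$

Therefore $\mathrm{ELB}\ge(1-1/\lambda)(\mu r-J)$, which gives the lower bound. $\square$

### 3.3 PMFs with Random Support

The generator of Miller-Hooks and Mahmassani also randomizes the support. In its integer form, $P$ independent uniform values in $\{1,\dots,K\}$, with $K\ge2$, receive independent uniform weights that are then normalized. Here $q=0$ with a probability that is exponentially small in $P$ but positive, so (A2) fails. A weaker bound still holds, and it suffices for the conclusion about grids when $P$ is large.

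**PROPOSITION 11.** *For this generator there are $c,C,P_0>0$, depending only on $K$ and $\Delta$, such that the following holds for $P\ge P_0$ and $L\ge3$. With probability at least $1-e^{-L}$,*

$$\mathrm{LET}\ge\mu L-CL\Bigl(\frac1{\log L}+\frac1P\Bigr).$$

*For fixed $P\ge P_0$, the relative difference on the grid is at least $c/\sqrt P$ with probability tending to 1 as $L\to\infty$.*

*Proof.* Here $\mu=(K+1)/2$, so $b\ge1/2$ in (1). A uniform value exceeds $\mu$ with probability at least $1/3$. Thus $q$ is at least an average of $P$ independent variables in $[0,1]$, each with mean at least $1/6$. Hoeffding's inequality gives $\mathbb P(q<1/10)\le e^{-P/120}$. Hence

$$\mathbb E\min\{e^d,1/q\}\le11\qquad\text{for }d\le P/120.$$

Also, $\mathbb E[q(1-q)]$ has a positive limit as $P\to\infty$. The proof of Proposition 1, with $\alpha=1$ and $A=11$, therefore applies for all $d\le P/120$, with $\beta$ depending only on $K$.

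Proposition 3 uses only values $d\le\log(2\sqrt R)\le\log(K\ell)$. It thus holds for $\ell\le\Lambda:=e^{P/120}/K$, and Proposition 4 holds whenever $L/n\le\Lambda$. Repeat the argument leading to (8) with $M=1$ and $n=\lceil\max\{\log L,L/\Lambda\}\rceil$. Since $2L/n\ge\min\{L/\log L,\Lambda\}$, the first claim follows.

By the central limit theorem, $\sqrt P(\bar\rho-\mu)$ has a nondegenerate normal limit. So for large $P$,

$$\mu-\mu_*=\tfrac12\mathbb E|\bar\rho-\bar\rho'|\ge c/\sqrt P,$$

which exceeds $2C/P$. Inequality (10) did not use (A2), and combining it with the first claim gives the second. $\square$

## 4. CONCLUSIONS AND DISCUSSION

UNDER INDEPENDENTLY GENERATED PMFs satisfying (A1) and (A2), the best a priori path across a grid saves order $L/\log L$ on average. This is far more than the $L^{1/4}$ fluctuation of one path, but it is a vanishing fraction of the trip. Revising the plan every $\ell$ arcs replaces $\log L$ by $\log(2\ell)$, and no other timing of the same number of revisions improves the order.

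The logarithm has an informal explanation. To gain $\gamma$ per arc, the PMFs must be favorable by about $\gamma$ throughout a window of $H$ possible arrival times. An arc has this property with probability about $e^{-c\gamma^2H}$. A bounded number of choices per arc therefore requires $\gamma^2H=O(1)$. The driver drops out of the window at a rate of about $e^{-c\gamma H}$ per arc, so completing the trip requires $\gamma H$ to be at least of order $\log L$. Together these conditions give $\gamma=O(1/\log L)$.

The results also bear on how the ELB should be tested. On large random regular networks, the ELB and the LET are close because neither kind of routing saves a fixed fraction of the trip: the final approach to the destination covers nearly the whole distance and offers few alternatives. A grid of the same degree offers useful alternatives at almost every node, and a positive relative difference remains.

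The analysis has several limits. It is asymptotic and its constants are not optimized, so it does not predict the percentages observed on 500-node networks. For PMFs with random support, only Proposition 11 is proved, and the exact order of the saving is not determined. Independence across departure times describes the test instances and generally violates the first-in-first-out property. It excludes the persistence found in real traffic. The effect of such persistence, and the exact coefficient of $L/\log L$ if one exists, remain open.

## APPENDIX: PROPERTIES OF RANDOM REGULAR NETWORKS

PROPERTIES (a)–(c) OF Section 3.2 follow from standard counting and exploration arguments. Put $\vartheta=\Delta^{-\lambda^{2/3}}$, so that $\Delta^r/v\le\vartheta$. An arc is specified by its tail, its head, and the index of its permutation. For large $v$, any $s\le\lambda^2$ distinct specified arcs are all present with probability at most $(v-s)^{-s}\le2v^{-s}$.

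*Lower bound in (a).* The expected number of simple paths from $o$ to $N$ with at most $r$ arcs is at most $\sum_{s\le r}2\Delta^s/v\le4\vartheta\to0$.

*Property (b).* Take the shortest suffix of an offending path that repeats a node. It has $s\le r$ distinct arcs and $s$ distinct nodes, one of which is $N$. Its first node coincides with one of its $s$ later nodes. The expected number of such configurations is at most $\sum_{s\le r}2s\Delta^s/v\le4r\vartheta\to0$.

*Property (c).* Assume (b), and consider the union of all paths with $r$ arcs from a node $u$ to $N$. It can be built from one of these paths by successively adding *ears*. An ear is a directed path of at most $r$ new arcs whose ends are old nodes and whose interior nodes are new. To find one, take an arc not yet included and extend it in both directions, along a path of the family that contains it, until old nodes are reached.

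Each ear raises the dimension of the binary cycle space by one. The symmetric difference of two simple paths from $u$ to $N$ lies in that space. A union built with $j$ ears therefore contains at most $2^j$ such paths. If (c) fails, there is thus a configuration consisting of an initial path and $j=\lceil\sqrt\lambda\,\rceil$ ears. It has at most $\lambda^2$ arcs and at most $\lambda^2$ nodes.

In the expected count of these configurations, the initial path, with $u$ free, contributes a factor of at most $\Delta^r\le v$. Each ear contributes at most $\lambda^4\sum_{s\le r}\Delta^s/v\le2\lambda^4\vartheta$. The expected count is at most

$$2v(2\lambda^4\vartheta)^{j}=\Delta^{\lambda-(1-o(1))\lambda^{7/6}}\to0 .$$

*Upper bound in (a).* Let $s=\lceil(\lambda+\lambda^{2/3})/2\rceil$. Grow a breadth-first tree forward from $o$ to depth $s$, revealing arcs one at a time and retaining only previously unseen nodes. If $N$ is found, the bound holds. Otherwise, grow such a tree backward from $N$.

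At most $4\Delta^s=v^{1/2+o(1)}$ arcs are revealed. Each meets a previously seen node with conditional probability at most $v^{-1/2+o(1)}$. Each of the $\Delta^s$ potential depth-$s$ nodes of either tree is therefore missing with probability $o(1)$. By Markov's inequality, with probability tending to 1, the depth-$s$ sets $U$ (forward) and $U'$ (backward) both have at least $\Delta^s/2$ nodes.

No arc into $U'$ has been revealed. If an arc out of $U$ has been revealed, it was found in the backward search, and $L\le2s$. Otherwise, reveal $\varphi_1$ on $U$ one node at a time. The probability that no image lies in $U'$ is at most

$$\exp(-|U||U'|/v)\le\exp(-1/(4\vartheta))\to0.$$

Hence $L\le2s+1\le\lambda+\lambda^{2/3}+3$ with probability tending to 1. $\square$
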